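# The Frank–Wolfe algorithm solves monotone linear complementarity constraints with polynomially many linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many convex subproblems a penalty method for MPCCs needs in order to reach the complementarity constraint. Consider a feasible monotone linear complementarity problem with $m$ pairs and integer data of bit length $L$. We prove that the Frank–Wolfe algorithm, applied to the gap $\langle y,z\rangle$ with steps capped at $1/2$, converges linearly at a rate depending only on $m$, and finds an exact solution after $O(mL)$ linear programs. Without the cap, it is the 1956 algorithm for convex quadratic programming, and the bound is $O(mL^2)$. The analysis extends to sufficient matrices, with a factor depending on the handicap, and the linear rate extends to solvable monotone conic problems on compact sets. For an MPCC with a smooth objective and a compact convex relaxed set, the cost of approximate stationarity of the penalized problem, in a relative sense, is only logarithmic in the penalty parameter. In contrast, for every penalty comparable to the natural residual, such as the Fischer–Burmeister penalty, there are monotone instances on which DCA needs exponentially many iterations, whatever the DC decomposition.

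**Keywords:** Mathematical Programming with Complementarity Constraints; Frank–Wolfe algorithm; Difference of Convex functions; Polynomial complexity

**Mathematics Subject Classification:** 90C33, 90C20, 90C26, 90C60, 65K05

## 1 Introduction

A Mathematical Program with Complementarity Constraints (MPCC) asks to minimize a function $f(x,y,z)$ under constraints which include $0\le y\perp z\ge 0$. A basic example is a bi-level program whose lower level is a convex quadratic program. Its KKT conditions give

$$\begin{array}{ll}\min & f(x,y,z)\\ \text{subject to} & x\in X,\quad z=My+Nx+q,\\ & 0\le y\perp z\ge 0,\end{array}\tag{1.1}$$

where $M\in\mathbb R^{m\times m}$ is positive semidefinite and not necessarily symmetric. For fixed $x$, the constraints form a monotone linear complementarity problem (LCP).

Many methods penalize the condition $y\perp z$ and solve a sequence of convex subproblems on the set $\Omega$ defined by the other constraints. Concave penalties lead to the successive linearization algorithm of Mangasarian [19] and to the Difference of Convex functions Algorithm (DCA) [12, 18]. The bilinear penalty $\langle y,z\rangle$ is used in [9, 10, 12]. Other methods work on the branches of the feasible set in order to obtain B-stationary points [11, 23].

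Maréchal [20] applies DCA to the concave Fischer–Burmeister penalty. Under his assumptions the limit is strongly stationary, provided that it is feasible and satisfies MPCC-LICQ. He leaves feasibility open. This article takes up the quantitative form of that question: can a method which only linearizes a fixed penalty on the fixed set $\Omega$ reach complementarity after polynomially many subproblems?

The question goes back to the algorithm of Frank and Wolfe [4]. They solve a convex quadratic program by minimizing $\langle y,z\rangle$ on its KKT polyhedron, alternating a linear program and a line search. They prove an $O(1/k)$ rate and finite termination. For general problems this rate essentially cannot be improved [1]. Linear rates are known when the solution is interior, or for modified algorithms [5, 8, 17]. Their constants depend on the conditioning of the objective and on the geometry of the polytope, and they can be exponentially bad in the bit length. Wolfe's related minimum norm algorithm can take exponentially many steps [3]. To our knowledge, no polynomial bound was known for the algorithm of [4].

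We obtain the following results.

1. Consider a feasible LCP whose matrix belongs to $P_*(\kappa)$, the monotone case being $\kappa=0$. With steps capped at $1/2$, the Frank–Wolfe iterates started at a vertex satisfy
$$\langle y^k,z^k\rangle\le 2G_{\max}\exp\left(-\frac{k}{133\,m\,(1+4\kappa)^2}\right),$$
where $G_{\max}$ is the largest gap at a vertex. No interior point, strict complementarity or error bound is needed. In the monotone case with integer data of bit length $L$, an exact solution appears after $O(mL)$ linear programs, and after $O(mL^2)$ for the unmodified algorithm of [4].

2. If $\Omega$ is compact and convex and $\nabla f$ is Lipschitz continuous, the number of subproblems needed for approximate stationarity of $f+\mu\langle y,z\rangle$, in the relative sense (5.2), grows only like $\log\mu$. This requires no monotonicity.

3. For any penalty comparable to $\sum_i\min\{y_i,z_i\}$, there are a monotone instance and a starting vertex from which DCA needs at least $2^m/24$ iterations to halve this residual. This holds for all DC decompositions, subgradients and penalty parameters.

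The polynomial solvability of convex quadratic programming is classical [15], and interior point methods solve $P_*(\kappa)$ problems with $O((1+\kappa)\sqrt m\,L)$ linear systems [13]. We do not improve these bounds. Our result is that the Frank–Wolfe algorithm, which contains no barrier and no centering step, is also polynomial.

The proof uses a logarithmic potential, in the spirit of [14, 24]. Ye [28] used such a potential to compute approximate stationary points of general LCPs by an interior point method. Here the potential appears only in the analysis. Counting short steps by the growth of one coordinate is reminiscent of the argument of Garg and Könemann [6]. Barrier parameters also appear in the sublinear Frank–Wolfe bounds of [29], where the barrier is part of the objective.

Section 2 fixes the notation. Section 3 proves the two inequalities on which the analysis rests. Section 4 treats the complementarity constraints alone, and Section 5 adds the objective. Section 6 contains the lower bounds.

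## 2 Definitions and preliminary results

We write $w=(x,y,z)$ and $v=(x',y',z')$ for points of $\mathbb R^p\times\mathbb R^m\times\mathbb R^m$, where $p=0$ is allowed. We consider the problem

$$\min f(w)\quad\text{subject to}\quad w\in\Omega\cap\Delta,\tag{2.1}$$

where $\Omega$ is a nonempty closed convex subset of $\{y\ge0,\ z\ge0\}$ and $\Delta:=\{w\mid\langle y,z\rangle=0\}$. We set

$$G(w):=\langle y,z\rangle,\qquad [w,v]:=\langle\nabla G(w),v\rangle=\langle z,y'\rangle+\langle y,z'\rangle .$$

Both quantities are nonnegative on $\Omega$. For every real $t$ one has

$$G(w+t(v-w))=G(w)-t\big(2G(w)-[w,v]\big)+t^2G(v-w),\tag{2.2}$$

and for $w,v\in\Omega$,

$$G(v-w)=G(w)+G(v)-[w,v]\le G(w)+G(v).\tag{2.3}$$

We do not suppose that $G$ is convex on $\Omega$.

**Definition 2.1.** Let $\Omega$ be a polyhedron with a vertex outside $\Delta$. We denote by $G_{\max}$ and $G_{\min}$ the largest and the smallest positive values of $G$ at its vertices, and we set $\chi:=G_{\max}/G_{\min}$.

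Suppose that $\Omega$ is given by integer data of total bit length $L\ge m$. By Cramer's rule, the coordinates of a vertex are fractions with a common denominator, whose numerators and denominator are at most $2^L$ in absolute value. Hence $G_{\max}\le m2^{2L}$, $G_{\min}\ge2^{-2L}$ and

$$\log\chi=O(L).\tag{2.4}$$

**Definition 2.2.** [13] Let $\kappa\ge0$. A matrix $M$ belongs to $P_*(\kappa)$ if for all $d\in\mathbb R^m$,

$$\sum_{i=1}^m d_i(Md)_i+4\kappa\sum_{i=1}^m\max\{d_i(Md)_i,0\}\ge0.\tag{2.5}$$

The class $P_*(0)$ consists of the positive semidefinite matrices. The union of the classes $P_*(\kappa)$ is the class of sufficient matrices [2, 25], which contains the P-matrices. The least admissible $\kappa$ is called the handicap. Its behavior under transposition is discussed in [26]. We include a proof of the fact that we need, without claiming priority.

**Lemma 2.3.** *If $M\in P_*(\kappa)$, then $M^T\in P_*(\kappa)$.*

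*Proof.* By (2.5), for every positive diagonal matrix $D$, the matrix $M+D$ is invertible and belongs to $P_*(\kappa)$. Replacing $M$ by $M+\varepsilon I$ and letting $\varepsilon\to0$, we may suppose that $M$ is invertible. By density, it is then enough to check (2.5) for $M^T$ at a vector $\xi$ such that $\xi$ and $\zeta:=M^T\xi$ have no zero coordinate.

Let $I_+$ and $I_-$ be the sets of indices where $\xi_i\zeta_i$ is positive and negative. Put $D_i:=|\zeta_i/\xi_i|$ and $S_\pm:=\sum_{I_\pm}D_i\xi_i^2$. We have to prove that $S_-\le(1+4\kappa)S_+$.

Let $d$ solve $(M+D)d=h$, where $h_i=D_i\xi_i$ on $I_-$ and $h_i=0$ on $I_+$. Then

$$S_-=\langle\xi,h\rangle=\langle\zeta+D\xi,d\rangle=2\sum_{I_+}D_i\xi_id_i .$$

Therefore $S_-^2\le4S_+E$, with $E:=\sum_{I_+}D_id_i^2$. Moreover $d_i(Md)_i=d_ih_i-D_id_i^2$. This number equals $-D_id_i^2$ on $I_+$ and is at most $D_i\xi_i^2/4$ on $I_-$. Thus (2.5) gives $4E\le(1+4\kappa)S_-$, and the result follows. $\square$

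## 3 Generalities about the complementarity gap

Some assumption is needed to guarantee feasibility, because deciding whether $\Omega\cap\Delta$ is empty is NP-hard. For $\delta\in(0,1]$ we consider the following hypothesis.

$(\mathcal H_\delta)$ For every $w\in\Omega$ there exists $v\in\Omega$ such that $[w,v]\le(2-\delta)G(w)$.

It means that the linearization of $G$ at $w$ can be decreased on $\Omega$ by $\delta G(w)$. Item 2 below is a quantitative form of the argument by which [2] shows that stationary points of the gap solve a row sufficient LCP.

**Proposition 3.1.** *The following statements hold.*

1. *If some $w^*\in\Omega\cap\Delta$ satisfies $\langle y-y^*,z-z^*\rangle\ge0$ for all $w\in\Omega$, then $(\mathcal H_1)$ holds.*
2. *If $\Omega=\{w\mid x\in X,\ z=My+Nx+q,\ y\ge0,\ z\ge0\}$, with $X$ closed and convex and $M\in P_*(\kappa)$, then $(\mathcal H_\delta)$ holds with $\delta=1/(1+4\kappa)$.*

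*Proof.* 1. By (2.3), $[w,w^*]=G(w)-G(w^*-w)\le G(w)$.

2. Let $w\in\Omega$. We minimize $[w,\cdot]$ over the points of $\Omega$ with $x'=x$. This linear program is feasible and bounded below, so it has a solution $v$ and multipliers $\alpha,\beta\ge0$ with

$$z+M^Ty=\alpha+M^T\beta,\qquad\langle\alpha,y'\rangle=\langle\beta,z'\rangle=0 .$$

Since $z-z'=M(y-y')$, we obtain

$$g:=2G(w)-[w,v]=\langle z+M^Ty,y-y'\rangle=\sum_{i=1}^m g_i,\qquad g_i:=\alpha_iy_i+\beta_iz_i\ge0 .$$

For $\xi:=y-\beta$ we have $M^T\xi=\alpha-z$, hence

$$\xi_i(M^T\xi)_i=g_i-y_iz_i-\alpha_i\beta_i\le g_i-y_iz_i\le g_i .$$

By Lemma 2.3 we can apply (2.5) to $M^T$ and $\xi$. This gives $g-G(w)+4\kappa g\ge0$. $\square$

Hypothesis $(\mathcal H_\delta)$ controls the linear term of (2.2). The quadratic term can be exponentially larger than $G(w)$, and then the line search takes a very short step. The next lemma shows that such a step still makes progress of another kind. Given $\Gamma,\varepsilon>0$, we set

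$$\eta:=\frac{\varepsilon}{\sqrt{m\Gamma}},\qquad\Psi(w):=\sum_{i=1}^m\log\left(1+\frac{\sqrt{y_iz_i}}{\eta}\right).$$

**Lemma 3.2.** *Let $w,v\in\Omega$ satisfy $G(w)\le\Gamma$ and $G(v)\le\Gamma$, and let $t\in[0,1/2]$. Then*

$$0\le\Psi(w)\le m\log(1+\Gamma/\varepsilon),\tag{3.1}$$

$$\Psi(w+t(v-w))\ge\Psi(w)-2mt+\log\left(1+\frac{t\,G(v)}{[w,v]+\varepsilon}\right).\tag{3.2}$$

*Proof.* Put $u_i:=\sqrt{y_iz_i}$, $u_i':=\sqrt{y_i'z_i'}$ and $s_i:=\eta+u_i$. By the Cauchy–Schwarz inequality, $\sum_i u_i$ and $\sum_i u_i'$ are at most $\sqrt{m\Gamma}$. Jensen's inequality then gives (3.1).

Let $s_i^+$ be the value of $s_i$ at the point $w+t(v-w)$. The geometric mean is concave, so

$$s_i^+\ge\eta+(1-t)u_i+tu_i'\ge(1-t)\,s_i\left(1+t\,\frac{u_i'}{s_i}\right).\tag{3.3}$$

Let $\sigma:=\max_i u_i'/s_i$. Since $2u_iu_i'\le z_iy_i'+y_iz_i'$, we have

$$G(v)=\sum_i(u_i')^2\le\sigma\sum_is_iu_i'\le\sigma\big([w,v]+\eta\sqrt{m\Gamma}\big)=\sigma\big([w,v]+\varepsilon\big).$$

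We take logarithms in (3.3) and sum over $i$. This shows that $\Psi$ increases by at least $m\log(1-t)+\log(1+t\sigma)$. As $\log(1-t)\ge-2t$ on $[0,1/2]$, we obtain (3.2). $\square$

**Remark 3.3.** The function $\Psi$ is itself a concave penalty for the complementarity constraint. DCA would decrease such a function at every step. We will see that the Frank–Wolfe algorithm increases it whenever its step is very short.

## 4 Frank–Wolfe algorithm for the complementarity constraints

**Frank–Wolfe algorithm for Complementarity Constraints (FW-CC)**

**Step 0:** Choose $\delta\in(0,1]$ and $w^0\in\Omega$ with $G(w^0)>0$. Set $k=0$.

**Step 1:** Look for $v^k\in\Omega$ such that $[w^k,v^k]\le(2-\delta)G(w^k)$. If there is none, STOP. If $G(v^k)=0$, STOP and return $v^k$.

**Step 2:** Let $\tau_k$ minimize $t\mapsto G(w^k+t(v^k-w^k))$ on $[0,1/2]$. Choose $t_k\in[\tau_k/2,\tau_k]$, set $w^{k+1}:=w^k+t_k(v^k-w^k)$, increase $k$ by one and go to Step 1.

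Step 1 is one linear minimization on $\Omega$, which may be interrupted early. Under $(\mathcal H_\delta)$ the first STOP never occurs, and any minimizer of $[w^k,\cdot]$ is admissible. In that case $\delta$ need not be known. Throughout this section we set

$$A:=133\,m/\delta^2 .$$

**Theorem 4.1.** *Suppose that FW-CC has produced $w^k$, and let $\Gamma$ be an upper bound of $G(w^0),G(v^0),\dots,G(v^{k-1})$. Then*

$$G(w^k)\le2\,\Gamma\,e^{-k/A}.$$

*Proof.* We first bound the sum of the step sizes, then the number of steps.

**Step 1.** For $j<k$ we write $G_j:=G(w^j)$, $g_j:=2G_j-[w^j,v^j]$ and $Q_j:=G(v^j-w^j)$. We have $G_{j+1}\ge(1-t_j)^2G_j>0$ and $g_j\ge\delta G_j$. By (2.2) there are two cases:

- if $Q_j\le g_j$, then $\tau_j=1/2$, and we call the iteration *long*;
- if $Q_j>g_j$, then $\tau_j=g_j/(2Q_j)$, and we call it *short*.

In both cases $t_jQ_j\le g_j/2$, so that

$$G_{j+1}\le G_j-t_jg_j/2\le G_j\,(1-\delta t_j/2).\tag{4.1}$$

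Put $\varepsilon:=G(w^k)$ and $\ell:=\log(1+\Gamma/\varepsilon)$. Then $\varepsilon\le G_j\le\Gamma$ for $j\le k$, and (4.1) yields

$$\sum_{j<k}t_j\le2\ell/\delta.\tag{4.2}$$

A long iteration has $t_j\ge1/4$. Hence there are at most $8\ell/\delta$ long iterations.

**Step 2.** Consider a short iteration. By (2.3), $Q_j=G(v^j)-G_j+g_j$, so the inequality $Q_j>g_j$ means that $G(v^j)>G_j$. Using (2.3) again, we get $Q_j\le2G(v^j)$, and therefore

$$t_j\,G(v^j)\ge\frac{g_j\,G(v^j)}{4Q_j}\ge\frac{\delta G_j}{8}.\tag{4.3}$$

Moreover $[w^j,v^j]+\varepsilon\le3G_j$. Thus the last term of (3.2) is at least $\log(1+\delta/24)\ge\delta/25$. At a long iteration this term is nonnegative.

Let $k_s$ be the number of short iterations. We sum (3.2) over $j<k$ and use (3.1) and (4.2):

$$\frac{\delta}{25}\,k_s\le\Psi(w^k)-\Psi(w^0)+2m\sum_{j<k}t_j\le m\ell+\frac{4m\ell}{\delta}\le\frac{5m\ell}{\delta}.$$

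Hence $k\le125\,m\ell/\delta^2+8\ell/\delta\le A\ell$. Since $\ell\le\log(2\Gamma/\varepsilon)$, the theorem follows. $\square$

### 4.1 Exact termination on polyhedra

In this subsection $\Omega$ is a polyhedron, and $w^0$ and all the points $v^k$ are vertices. This is possible as soon as $\Omega$ has a vertex, because $[w^k,\cdot]$ is bounded below on $\Omega$. Inequality (4.4) below is a quantitative version of the finiteness argument of [4].

**Theorem 4.2.** *FW-CC stops after at most $2A\log(4A\chi)$ linear programs. It either returns a vertex in $\Omega\cap\Delta$, or stops at a point $w$ such that*

$$\langle\nabla G(w),w-v\rangle<\delta\,G(w)\quad\text{for all }v\in\Omega .$$

*Under $(\mathcal H_\delta)$ only the first outcome is possible.*

*Proof.* Suppose that $w^k$ has been produced. It is a convex combination, with weights $\lambda_0,\dots,\lambda_k$, of the vertices $w^0,v^0,\dots,v^{k-1}$. None of them lies in $\Delta$, and all the cross terms in $G(w^k)$ are nonnegative. Hence

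$$G(w^k)\ge G_{\min}\sum_{j=0}^k\lambda_j^2\ge\frac{G_{\min}}{k+1}.\tag{4.4}$$

By Theorem 4.1, $k\le A\log(2\chi(k+1))$. Since $\log(k+1)\le\log(2A)+\frac{k+1}{2A}-1$ and $A\ge1$, we obtain $k+1\le2A\log(4A\chi)$. If $w^k$ is the last iterate, the number of linear programs is $k+1$. The two outcomes are the two exits of Step 1. $\square$

**Corollary 4.3.** *Consider (1.1) with integer data of bit length $L$, where $X$ is a polyhedron with a vertex, $M\in P_*(\kappa)$ and $\Omega\ne\emptyset$. Then FW-CC, with $\delta=1/(1+4\kappa)$, returns an exactly feasible point after*

$$O\big((1+\kappa)^2\,m\,(L+\log(1+\kappa))\big)$$

*linear programs. If $M$ is positive semidefinite, this number is $O(mL)$, and the algorithm can be implemented in polynomial time.*

*Proof.* The bound follows from Proposition 3.1, Theorem 4.2 and (2.4). For the last statement, we choose $t_k$ to be a power of $1/2$. By (4.3) and (4.4), $t_k\ge1/(8\chi(k+1))$. The weights $\lambda_j$, and hence the iterates, therefore have polynomial bit length. An optimal vertex of each linear program can then be computed in polynomial time [7]. $\square$

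The KKT system of the convex program

$$\min\ \tfrac12\langle u,Hu\rangle+\langle c,u\rangle\quad\text{subject to}\quad Eu\ge b,\ u\ge0$$

is an LCP with the positive semidefinite matrix $M=\begin{pmatrix}H&-E^T\\E&0\end{pmatrix}$. In our notation, the algorithm of [4] is FW-CC for this LCP with $\delta=1$, except that $t_k$ minimizes $G$ along the whole segment, that is, over $[0,1]$.

**Theorem 4.4.** *Suppose that $(\mathcal H_1)$ holds. Run FW-CC with $\delta=1$ and with $t_k$ the minimizer on $[0,1]$. Then it returns a vertex in $\Omega\cap\Delta$ after $O(m\log^2(2m\chi))$ linear programs. In particular, the algorithm of Frank and Wolfe solves every solvable convex quadratic program with integer data after $O(mL^2)$ linear programs.*

*Proof.* Suppose that $w^k$ has been produced, and put $\ell:=\log(2\chi(k+1))$. Inequality (4.4) is still valid and $G$ decreases. So all the iterates have a gap between $G_{\min}/(k+1)$ and $G_{\max}$.

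If $t_j>1/2$, then $\tau_j=1/2$, and (4.1) gives $G_{j+1}\le\frac34G_j$. There are therefore at most $4\ell$ such iterations. They divide the other iterations into at most $4\ell+1$ blocks. Inside a block we have $t_j=\tau_j$, so the block is a run of FW-CC. By Theorem 4.1 its length is at most $A\ell$. Thus

$$k\le4\ell+(4\ell+1)A\ell .$$

This gives $\sqrt k=O\big(\sqrt m\,\log(2\chi(k+1))\big)$, hence $k=O(m\log^2(2m\chi))$. The last statement follows from Proposition 3.1 and (2.4). $\square$

### 4.2 Conic complementarity constraints

The linear rate does not depend on polyhedrality. In this subsection only, $\Omega$ is a compact convex subset of $\mathbb R^p\times K\times K^*$. Here $K$ is a closed convex pointed cone with nonempty interior, and $K^*$ is its dual cone.

Let $b$ be a self-concordant barrier for $K$ with $b(\lambda u)=b(u)-\nu\log\lambda$, where $\nu\ge1$. Put $\|h\|_u:=\langle\nabla^2b(u)h,h\rangle^{1/2}$. We use two standard facts [22, Chapter 2]: for $u\in\operatorname{int}K$ and $h\in K\setminus\{0\}$,

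$$u-\frac{h}{\|h\|_u}\in K,\qquad-\langle\nabla b(u),h\rangle\ge\|h\|_u.\tag{4.5}$$

**Theorem 4.5.** *Let $e\in\operatorname{int}K$ and $D,D'>0$ satisfy $De-y\in K$ and $\langle e,z\rangle\le D'$ for all $w\in\Omega$. Then the iterates of FW-CC satisfy*

$$G(w^k)\le2DD'\exp\left(-\frac{\delta^2k}{133\,\nu}\right).$$

*Proof.* Put $\Gamma:=DD'$. On $\Omega$ we have $0\le G\le\Gamma$ and $[w,v]\ge0$. So the proof of Theorem 4.1 applies once we have a function $\Psi$ satisfying (3.1) and (3.2) with $\nu$ in place of $m$. We take $\eta:=\varepsilon/D'$ and

$$\Psi(w):=b(\eta e)-b(y+\eta e).$$

By (4.5), $b$ is nonincreasing along the directions of $K$. Hence $0\le\Psi(w)\le\nu\log(1+D/\eta)$, which is (3.1).

Let $s:=y+\eta e$. The difference between $(1-t)y+ty'+\eta e$ and $(1-t)(s+ty')$ is $t\eta e+t^2y'\in K$. Therefore

$$\Psi(w+t(v-w))-\Psi(w)\ge\nu\log(1-t)+b(s)-b(s+ty').$$

If $G(v)=0$, this gives (3.2). Otherwise, let $u:=s+\tau y'$ with $\tau\in[0,t]$. We pair the inclusion in (4.5), for $h=y'$, with $z'\in K^*$ and obtain

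$$-\langle\nabla b(u),y'\rangle\ge\|y'\|_u\ge\frac{G(v)}{\langle s,z'\rangle+\tau G(v)}.$$

Integrating in $\tau$ gives $b(s)-b(s+ty')\ge\log\big(1+tG(v)/\langle s,z'\rangle\big)$. Finally $\langle s,z'\rangle\le[w,v]+\varepsilon$, which proves (3.2). $\square$

Item 1 of Proposition 3.1 remains valid in this setting. Consider for example a monotone semidefinite LCP in $n\times n$ matrices, restricted to a compact convex set which contains a solution. The theorem applies with $\delta=1$ and $\nu=n$, however degenerate the solution is.

## 5 Frank–Wolfe algorithm for MPCC

We return to (2.1) and suppose that $\Omega$ is compact. Let $\Gamma>0$ be an upper bound of $G$ on $\Omega$. We suppose that $f$ is differentiable and that some $B>0$ satisfies, for all $w,v\in\Omega$ and $t\in[0,1]$,

$$|\langle\nabla f(w),v-w\rangle|\le B,\qquad f(w+t(v-w))\le f(w)+t\langle\nabla f(w),v-w\rangle+Bt^2.\tag{5.1}$$

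Such a constant exists if $\nabla f$ is Lipschitz continuous. It also exists if $f=f_1-f_2$, with $f_1,f_2$ convex and $C^1$ and $\nabla f_1$ Lipschitz continuous. For $\mu>0$ we set

$$F_\mu:=f+\mu G,\qquad g_\mu(w):=\max_{v\in\Omega}\langle\nabla F_\mu(w),w-v\rangle\ge0 .$$

The zeros of $g_\mu$ are the stationary points of $F_\mu$ on $\Omega$.

**Frank–Wolfe algorithm for MPCC (FW-MPCC)**

**Step 0:** Choose $\mu>0$ and $w^0\in\Omega$. Set $k=0$.

**Step 1:** Let $v^k$ minimize $\langle\nabla F_\mu(w^k),\cdot\rangle$ on $\Omega$. Set $g_k:=g_\mu(w^k)$ and $Q_k:=B+\mu G(v^k-w^k)$.

**Step 2:** Set $t_k:=1/2$ if $Q_k\le g_k$, and $t_k:=g_k/(2Q_k)$ otherwise. Set $w^{k+1}:=w^k+t_k(v^k-w^k)$, increase $k$ by one and go to Step 1.

The usual bound for nonconvex objectives [16] involves the curvature of $F_\mu$, so it grows polynomially with $\mu$. The following theorem replaces this growth by a logarithm. It does not use $(\mathcal H_\delta)$.

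**Theorem 5.1.** *Suppose that $\Omega$ is compact and that (5.1) holds. For all $\mu>0$ and $\varepsilon\in(0,1]$, there exists*

$$k\le\frac{141\,m}{\varepsilon^2}\log\left(3+\frac{\mu\Gamma}{B}\right)$$

*such that*

$$g_\mu(w^k)\le\varepsilon\big(B+\mu G(w^k)\big).\tag{5.2}$$

*Proof.* Put $\ell:=\log(3+\mu\Gamma/B)$, $S_j:=B+\mu G(w^j)$ and $V_j:=F_\mu(w^j)-\min_\Omega f+B$. By (5.1), $f$ varies by at most $2B$ on $\Omega$. Hence $B\le V_j\le3S_j$ and $V_0\le3B+\mu\Gamma$.

Suppose that $g_j>\varepsilon S_j$ for all $j<k$. By (2.2) and (5.1),

$$V_{j+1}\le V_j-t_jg_j+t_j^2Q_j\le V_j-t_jg_j/2\le V_j(1-\varepsilon t_j/6).$$

Therefore $\sum_{j<k}t_j\le6\ell/\varepsilon$. By (2.3) we also have $Q_j\le S_j+\mu G(v^j)$.

If $t_j=1/2$ or $\mu G(v^j)\le S_j$, then $t_j\ge\varepsilon/4$. There are at most $24\ell/\varepsilon^2$ such iterations.

At any other iteration we have $t_j=g_j/(2Q_j)$ and $Q_j\le2\mu G(v^j)$, so

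$$t_j\,\mu G(v^j)\ge\varepsilon S_j/4 .$$

From $g_j\ge0$ and (5.1) we get $\mu[w^j,v^j]\le2\mu G(w^j)+B$. This can be written as $\mu\big([w^j,v^j]+B/\mu\big)\le2S_j$.

We apply Lemma 3.2 with $B/\mu$ in place of $\varepsilon$. At these iterations the last term of (3.2) is at least $\log(1+\varepsilon/8)\ge\varepsilon/9$. Summing (3.2) over all $j<k$ shows that their number is at most

$$\frac9\varepsilon\left(m\ell+\frac{12m\ell}{\varepsilon}\right)\le\frac{117\,m\ell}{\varepsilon^2}.$$

Thus $k\le141\,m\ell/\varepsilon^2$. This bound applies in particular to the first index which satisfies (5.2). $\square$

Under $(\mathcal H_\delta)$ the tolerances become absolute, and the accuracy of the complementarity constraint enters only through a logarithm.

**Corollary 5.2.** *Suppose in addition that $(\mathcal H_\delta)$ holds. Let $\varepsilon_c>0$, $\varepsilon_s\in(0,2B]$ and $\mu:=3B/(\delta\varepsilon_c)$. From any $w^0\in\Omega$, FW-MPCC produces a point with*

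$$\langle y,z\rangle\le\varepsilon_c\quad\text{and}\quad g_\mu(w)\le\varepsilon_s$$

*after*

$$O\left(\frac{mB^2}{\delta^2\varepsilon_s^2}\,\log\Big(3+\frac{3\Gamma}{\delta\varepsilon_c}\Big)\right)$$

*linear minimizations on $\Omega$.*

*Proof.* Apply Theorem 5.1 with $\varepsilon:=\delta\varepsilon_s/(4B)\le\delta/2$, and let $w$ satisfy (5.2). By $(\mathcal H_\delta)$ and (5.1), $g_\mu(w)\ge\delta\mu G(w)-B$. Together with (5.2), this gives $\mu G(w)\le3B/\delta$, that is, $G(w)\le\varepsilon_c$. Then (5.2) gives $g_\mu(w)\le4\varepsilon B/\delta=\varepsilon_s$. $\square$

## 6 Examples and lower bounds

The first example shows that the factor $m$ in Theorem 4.2 cannot be removed.

**Example 6.1.** Let $\mathbf 1$ be the vector of ones in $\mathbb R^m$, and let

$$\Omega:=\{(x,y,z)\in\mathbb R_+\times\mathbb R^m_+\times\mathbb R^m_+\mid y=z+x\mathbf 1,\ \langle\mathbf 1,y\rangle=1\}.$$

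This is a simplex with vertices $a^i:=(0,e_i,e_i)$, for $1\le i\le m$, and $w^*:=(1/m,\mathbf 1/m,0)$. We have $\chi=1$ and $\langle y-y^*,z-z^*\rangle=\|y-y^*\|^2$, so $(\mathcal H_1)$ holds.

Let $w$ be a convex combination, with positive weights, of some but not all of the $a^i$. Then $[w,\cdot]$ vanishes at the unused $a^i$ and is positive at every other vertex. Hence FW-CC, started at $a^1$ with exact linear minimization, solves at least $m$ linear programs.

We now turn to the penalties used with DCA. Let

$$r(w):=\sum_i\min\{y_i,z_i\}$$

be the natural residual. The following construction adapts the triangular example of Murty [21] for pivoting methods.

**Theorem 6.2.** *Let $m\ge3$ and $\theta\ge1$ be integers. There exists a polytope*

$$\Omega=\{(y,z)\ge0\mid z=My+q,\ y\le\bar y\},$$

*with $M$ positive semidefinite, $\Omega\cap\Delta\ne\emptyset$ and integer data of absolute value at most $9\theta^24^{m-1}$, and a vertex $w^0$ with $r(w^0)=1$, which have the following property. If $w^1,\dots,w^k\in\Omega$, if $r\le\theta$ on every segment $[w^j,w^{j+1}]$, and if $r(w^k)\le1/2$, then $k\ge2^m/24$.*

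*Proof.* **Step 1: the instance.** Let $n:=m-1$, $h:=3\theta$ and $R:=2^nh$. We number the pairs from $0$ to $n$, and write $s_i:=y_i-z_i$ and $a_i:=y_i+z_i$. The set $\Omega$ is defined by $y,z\ge0$, the bounds $y_0\le1$ and $y_i\le R$, and the equations

$$z_0=R^2y_0+1,\qquad s_1=\frac R2-Ry_0,\qquad s_{i+1}=a_i-2^{n-i-1}h\quad(1\le i<n).$$

Since $z_i=y_i-s_i$ and $a_i=2y_i-s_i$, these equations have the form $z=My+q$, with integer entries bounded by $R^2$.

Let a dot denote the difference between two solutions of the equations. Then $\dot s_{i+1}=\dot a_i$ and $\dot s_1=-R\dot y_0$, so

$$\langle\dot y,\dot z\rangle=R^2\dot y_0^2+\frac14\sum_{i=1}^n(\dot a_i^2-\dot s_i^2)=\frac34R^2\dot y_0^2+\frac14\dot a_n^2\ge0 .$$

Hence $M$ is positive semidefinite.

On $\Omega$ we have $s_1\in J:=[-R/2,R/2]$. We define functions on $J$ by $T_1(s):=s$ and $T_{i+1}(s):=|T_i(s)|-2^{n-i-1}h$. By induction, $T_i$ takes alternately the values $\pm2^{n-i}h$ on the grid of $J$ with spacing $2^{n-i+1}h$, and is affine between consecutive grid points. In particular $T_n$ takes alternately the values $\pm h$ on the grid with spacing $2h$.

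For each $y_0\in[0,1]$, the choice $y_i=\max\{T_i(s_1),0\}$ and $z_i=\max\{-T_i(s_1),0\}$, for $i\ge1$, gives a point of $\Omega$ with $r=y_0$. For $y_0=0$ this point belongs to $\Delta$. For $y_0=1$ we call it $w^0$. It is a vertex, because its active constraints determine the pairs one after another.

**Step 2: the segments are short.** On $\Omega$ we have $a_i=|s_i|+2\min\{y_i,z_i\}$. By induction on $i$, this gives

$$|s_n-T_n(s_1)|\le2r(w).$$

Consider a segment in $\Omega$ on which $r\le\theta$. On this segment $|s_n-T_n(s_1)|<h$. If $s_1$ varied by at least $6h$ along it, then $s_1$ would pass through three consecutive grid points. At these three points $s_n$ would have strictly alternating signs, which is impossible for an affine function. So each segment changes $s_1$ by less than $6h$.

At $w^0$ we have $s_1=-R/2$. At $w^k$ we have $y_0=\min\{y_0,z_0\}\le1/2$, hence $s_1\ge0$. Therefore $k\ge R/(12h)=2^m/24$. $\square$

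The scheme of [20] uses the regularized Fischer–Burmeister penalties

$$\Phi_\rho(w):=\sum_i\Big(y_i+z_i+\rho-\sqrt{y_i^2+z_i^2+\rho^2}\Big),\qquad\rho\ge0 .$$

They satisfy $r/2\le\Phi_0\le r$, $\Phi_0\le\Phi_\rho$ and $|\Phi_\rho-\Phi_{\rho'}|\le m|\rho-\rho'|$ on the nonnegative orthant.

**Corollary 6.3.** *Take $f=0$ and the instance of Theorem 6.2. Each of the following methods, started at $w^0$, needs at least $2^m/24$ iterations to reach $r\le1/2$.*

1. *DCA applied to $\mu\Phi$ on $\Omega$, where $c\,r\le\Phi\le C\,r$, $c>0$ and $\theta\ge C/c$. The parameter $\mu>0$, the DC decomposition and the subgradient may be chosen freely at each iteration.*
2. *The regularized DCA, whose $k$-th iteration is a DCA step for $\mu\Phi_{\rho_k}$, provided that $\theta\ge2+2m\big(\rho_0+\sum_j|\rho_{j+1}-\rho_j|\big)$.*

*On the same instance, FW-CC with $\delta=1$ and vertices $v^k$ finds a point of $\Omega\cap\Delta$ after $O(m^2(m+\log\theta))$ linear programs.*

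*Proof.* A DCA step minimizes a convex majorant of the objective which is exact at $w^k$. Hence, on the whole segment from $w^k$ to $w^{k+1}$, the objective does not exceed its value at $w^k$.

In case 1 this gives $c\,r\le\Phi\le\Phi(w^0)\le C$ on every segment. In case 2 it gives, on the $k$-th segment,

$$\frac r2\le\Phi_{\rho_k}\le\Phi_{\rho_k}(w^k)\le1+m\Big(\rho_0+\sum_{j<k}|\rho_{j+1}-\rho_j|\Big).$$

So Theorem 6.2 applies in both cases.

Item 1 of Proposition 3.1 gives $(\mathcal H_1)$. Cramer's rule and Hadamard's inequality give $\log\chi=O(m(m+\log\theta))$. The last statement then follows from Theorem 4.2. $\square$

For the penalties $r$ and $\Phi_0$ one can take $\theta=2$. The comparison is then between at least $2^m/24$ subproblems for DCA and $O(m^3)$ for FW-CC.

## 7 Conclusion and future works

On monotone linear complementarity constraints, the choice of the penalty separates exponential from polynomial worst-case behavior. A descent path for a penalty comparable to the natural residual can be confined to a thin tube with exponentially many turns. With the bilinear gap, each very short Frank–Wolfe step raises a bounded logarithmic potential by a fixed amount, so there cannot be many such steps.

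Our bounds count linear programs, not simplex pivots. They concern feasibility and approximate stationarity of the penalized problem, and we claim no polynomial bound for finding an exact strongly stationary point. It remains to be seen whether the factor $(1+\kappa)^2$ can be replaced by $1+\kappa$, and whether the second logarithm in Theorem 4.4 is necessary. Variants with away steps or full correction are not covered by Lemma 3.2, and we do not know whether they are polynomial.
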